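\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Mirror Centroids for Convex Problems With Non-Smooth Inequality Constraints: Adapting to the Set of Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex minimization over a simple set under a non-smooth inequality constraint. The adaptive Mirror Descent of Bayandina, Dvurechensky, Gasnikov, Stonyakin and Titov solves this problem in $O(M^2\Theta_0^2/\e^2)$ oracle calls without knowing the radius $M$ of the set $G$ of subgradients. We give a method, with the same input and oracle but more expensive steps, that adapts to the whole shape of $G$. It stops by itself and recovers a dual solution. In every proximal setup its complexity is at most a constant times the earlier bound, and it can be polynomially or exponentially smaller. In the Euclidean setup, a trace is replaced by a log-determinant. For every symmetric convex $G$, the method matches the best randomized method that knows $G$, up to a doubly logarithmic factor on the Euclidean ball and a polylogarithmic factor on the $\ell_1$-ball.
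\end{abstract}

\section{Introduction}

This paper is about the number of subgradients needed to minimize a convex function under a convex non-smooth constraint. We want a method that is told nothing about the two functions and is still about as fast as one designed for the class they belong to.

Switching between subgradients of the objective and of the constraint goes back to Polyak \cite{polyak}. Non-Euclidean versions appear in \cite{ny,comirror}. Our starting point is Theorem~1 of Bayandina et al.\ \cite{source}. Given an accuracy $\e$ and a bound $\Theta_0^2$ on the prox-function at a solution, their method stops by itself with an $\e$-solution after at most
\begin{equation}\label{eq:old}
\left\lceil 2\max\{M_f^2,M_g^2\}\,\Theta_0^2/\e^2\right\rceil
\end{equation}
iterations, where $M_f,M_g$ are unknown bounds on the subgradients. Later work gives other stepsize rules \cite{stonyakin,nesterov23}, and faster rates under additional smoothness or growth assumptions \cite{dll,linzhang}.

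In terms of $M_f,M_g,\Theta_0,\e$ alone, the order of \eqref{eq:old} cannot be improved \cite{ny}. However, \eqref{eq:old} sees only the radius of the set $G$ of subgradients. Several methods use more. Cutting plane methods \cite{levin,newman} need $O(n\ln(1/\e))$ calls in dimension $n$; see \cite{alldim} for the transition between the two regimes. Full-matrix online methods \cite{sop,adagrad} adapt to the spectrum of the subgradients, but their worst-case guarantees stay polynomial in $1/\e$ even when the rank is small. Level methods based on Steiner points gain from a mismatch between the feasible set and a \emph{known} norm; see \cite{mismatch} and the references there.

Our aim is to adapt to an arbitrary \emph{unknown} set $G$. We prove the following.
\begin{enumerate}
\item In every proximal setup, \eqref{eq:old} can be replaced by $O(1+\Gamma(\Theta_0G/\e))$ (Theorem~\ref{th:main}). The quantity $\Gamma$ charges each subgradient only for the part that earlier subgradients do not explain, and it never exceeds \eqref{eq:old}. In the Euclidean setup,
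\begin{equation}\label{eq:new}
\Gamma(\Theta_0G/\e)=\sup_{N\ge1}\ \sup_{p_1,\dots,p_N\in G}\ \ln\det\Big(\Id+\frac{\Theta_0^2}{\e^2}\cdot\frac1N\sum_{t=1}^Np_tp_t^\top\Big).
\end{equation}
The order of \eqref{eq:old} is what the estimate $\ln\det(\Id+A)\le\operatorname{tr}A$ gives.
\item In the entropy setup, the same method satisfies a weighted version of \eqref{eq:new}, up to logarithms (Theorem~\ref{th:simplex}).
\item On the Euclidean ball and the $\ell_1$-ball, these bounds are nearly optimal for \emph{each} symmetric convex $G$ (Theorem~\ref{th:lower} and Corollary~\ref{cor:opt}).
\end{enumerate}
For example, if the objective and the constraint are averages of hinge losses, the number of black-box calls drops from order $\e^{-2}$ to order $\e^{-1}$. For a linear program whose constraint normals lie on a Lipschitz curve, it drops to order $\e^{-2/3}\ln(1/\e)$, in any dimension. We know of no earlier method that is nearly optimal for all $G$ at once, even without the constraint. The improvement concerns oracle calls: each of our steps computes a mean under a log-concave distribution.

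The step combines Mirror Descent with the center of gravity method \cite{levin,newman}. In the Euclidean case without a simple set, it is a Gaussian posterior mean, as in Bayes point methods \cite{bpm,tukey}. The log-determinant is familiar from \cite{sop} and as the information gain of \cite{gp}. Distances to the span of earlier vectors play a similar role for the orthogonal greedy algorithm \cite{siegel}. Other borrowed tools are credited where they are used.

The problem is
\begin{equation}\label{eq:problem}
\min\{f(x):\ x\in X,\ g(x)\le0\},
\end{equation}
where $X$ is a closed convex subset of a finite-dimensional space $E$ and $f,g$ are convex. We assume that a solution $x_*$ exists. Slater's condition is not needed. Several constraints are handled by taking $g=\max_ig_i$.

Section~\ref{s:basics} defines the step and estimates its progress. Section~\ref{s:det} contains the method, its complexity and the lower bounds. Section~\ref{s:rand} replaces the exact mean by a sample average.

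\medskip\noindent\textbf{Notation:} $|\cdot|$ is the Euclidean norm, $B_2$ is its unit ball and $\|\cdot\|_F$ is the Frobenius norm. The variable $\xi$ is standard normal and independent of everything else. Unless stated otherwise, $C$ and $O(\cdot)$ refer to absolute constants.

\section{Mirror Centroid Basics}\label{s:basics}

Let $\|\cdot\|$ be a norm on $E$ with dual norm $\|\cdot\|_*$. The prox-function $d$ is continuous and $1$-strongly convex on $X$, with $\min_Xd=0$.

Fix $\beta>0$, points $x^1,\dots,x^t\in X$ and vectors $a_1,\dots,a_t\in E^*$. For $x\in X$ and $y\in\R^t$, put
\[
e(x,y)=\big(y_s-\la a_s,x^s-x\ra\big)_{s\le t},\qquad
F_t(x,y)=\beta d(x)+\tfrac12|e(x,y)|^2,\qquad
D_t(y)=\min_{x\in X}F_t(x,y).
\]
Let $u_t(y)$ be the minimizer. One can view $y_s$ as a guess of the slack of the solution in the $s$-th cut, and $u_t(y)$ as the point that best fits these guesses. The function $D_t$ is convex and grows quadratically. The map $u_t$ is Lipschitz by strong convexity. Define
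\[
Z_t=(2\pi)^{-t/2}\int_{\R^t_+}e^{-D_t(y)}\,dy,
\]
and let $Y_t$ have density proportional to $e^{-D_t}$ on $\R_+^t$. The \emph{mirror centroid} is
\[
m_t=\Ex\,u_t(Y_t)\in X.
\]
For $t=0$ this means $Z_0=1$ and $m_0=\arg\min_Xd$. We call $x\in X$ \emph{central} if
\[
\la a,x-m_t\ra\le\tfrac1{100}\sqrt{\Var\la a,u_t(Y_t)\ra}\qquad\text{for all }a\in E^*.
\]
In particular, $m_t$ is central.

We use three classical facts.
\begin{itemize}
\item The Pr\'ekopa--Leindler inequality \cite{prekopa}: if non-negative measurable functions on a convex set satisfy $h_+(y)h_-(y')\le h(\frac{y+y'}2)^2$ for all $y,y'$, then $\int h_+\int h_-\le(\int h)^2$.
\item Products and linear images of log-concave laws are log-concave \cite{prekopa}.
\item A non-negative random variable $U$ with log-concave density satisfies $\Ex U^2\le2(\Ex U)^2$ \cite{kpb}.
\end{itemize}

\begin{lemma}\label{lm:anti}
Let $L,S$ be centered random variables, possibly dependent. Assume that $L$ is log-concave or zero and that $\Ex S^2\le\delta^2$, where $\delta>0$. Put $\sigma^2=\Ex(L+S)^2$. Then
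\[
\Prb\{L+S+\delta\xi>\sigma/100\}\ge1/200.
\]
\end{lemma}
\begin{proof}
Let $V=L+S+\delta\xi$ and $\mu=\Ex|V|$. Jensen's inequality gives $\delta\le\sqrt{\pi/2}\,\mu$ and $\Ex|L+S|\le\mu$. Hence $\Ex|L|\le\mu+\delta$. For an independent copy $L'$ of $L$,
\[
2\Ex L^2=\Ex|L-L'|^2\le2(\Ex|L-L'|)^2\le8(\Ex|L|)^2.
\]
Thus $\sigma\le2\mu+3\delta\le5.77\mu$ and $\Ex V^2=\sigma^2+\delta^2\le35\mu^2$. Since $V$ is centered,
\[
\mu/2=\Ex V_+\le0.06\mu+\big(35\mu^2\,\Prb\{V>0.06\mu\}\big)^{1/2}.
\]
So $\Prb\{V>0.06\mu\}\ge0.44^2/35>1/200$.
\end{proof}

The next lemma is the basic estimate for one step. A new coordinate can increase $Z_t$ only through the unexplained part of the new vector, while a central cut removes a fixed fraction.

\begin{lemma}\label{lm:step}
Let $x^{t+1}\in X$ and $a_{t+1}=a\in E^*$ be arbitrary, and put
\[
\rho^2=\min_{\alpha\in\R^t}\Big\{\beta^{-1}\Big\|a-\sum_{s\le t}\alpha_sa_s\Big\|_*^2+|\alpha|^2\Big\}.
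\]
Then $Z_{t+1}\le\sqrt{1+\rho^2}\,Z_t$. If $x^{t+1}$ is central, then $Z_{t+1}\le(1-\frac1{200})\sqrt{1+\rho^2}\,Z_t$.
\end{lemma}
\begin{proof}
Take the minimizing $\alpha$, let $b=a-\sum_s\alpha_sa_s$, and define
\begin{equation}\label{eq:R}
R(x,y)=\la b,x\ra+\la\alpha,e(x,y)\ra=\la a,x\ra+\la\alpha,y\ra+\mathrm{const}.
\end{equation}
For two pairs $(x,y)$ and $(x',y')$, write $\Delta^2=\beta\|x-x'\|^2+|e(x,y)-e(x',y')|^2$. By the Cauchy--Schwarz inequality, $|R(x,y)-R(x',y')|\le\rho\Delta$. By strong convexity,
\begin{equation}\label{eq:mid}
2D_t\Big(\frac{y+y'}2\Big)\le F_t(x,y)+F_t(x',y')-\frac{\Delta^2}4.
\end{equation}

\emph{The new coordinate.} Take $y'=y$ and $x'=u_t(y)$. Then $F_t(x,y)\ge D_t(y)+\Delta^2/2$, and $|\la a,x-u_t(y)\ra|\le\rho\Delta$ by \eqref{eq:R}. Put $W(y)=\la a,x^{t+1}-u_t(y)\ra$ and $\delta^2=1+\rho^2$. For every $v\in\R$,
\[
(v-W(y))^2\le\delta^2\big[(v-\la a,x^{t+1}-x\ra)^2+\Delta^2\big].
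\]
Hence $D_{t+1}(y,v)\ge D_t(y)+(v-W(y))^2/(2\delta^2)$. Integration over $y\ge0$ and $v\ge0$ gives
\begin{equation}\label{eq:growth}
Z_{t+1}\le\delta Z_t\,\Prb\{W(Y_t)\ge\delta\xi\}.
\end{equation}
This proves the first claim.

\emph{The non-linear part of $W$.} We follow Maurey's way of deriving concentration \cite{maurey}. Let $S(y)$ be $R(u_t(y),y)$ minus its mean under $Y_t$. For $\lambda>0$, put $h_\pm=e^{-D_t\pm\lambda S}$. By \eqref{eq:mid} and $\lambda\rho\Delta-\Delta^2/4\le\lambda^2\rho^2$,
\[
h_+(y)h_-(y')\le e^{\lambda^2\rho^2}e^{-2D_t((y+y')/2)}.
\]
Write $S=S(Y_t)$, and let $S'$ be an independent copy. The Pr\'ekopa--Leindler inequality yields
\[
1+\lambda^2\Ex S^2\le\Ex\cosh\lambda(S-S')=\Ex e^{\lambda S}\,\Ex e^{-\lambda S}\le e^{\lambda^2\rho^2}.
\]
Letting $\lambda\to0$ gives $\Ex S^2\le\rho^2\le\delta^2$.

\emph{The cut.} By \eqref{eq:R}, $\la a,u_t(Y_t)-m_t\ra=L+S$, where $L=-\la\alpha,Y_t-\Ex Y_t\ra$ is log-concave or zero. If $x^{t+1}$ is central, then $W(Y_t)\le\sigma/100-L-S$, with $\sigma$ as in Lemma~\ref{lm:anti}. By that lemma, the probability in \eqref{eq:growth} is at most $1-1/200$.
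\end{proof}

\section{Deterministic Constrained Problems}\label{s:det}

As in \cite{source}, a point $\bar x\in X$ is an \emph{$\e$-solution} of \eqref{eq:problem} if $f(\bar x)-f(x_*)\le\e$ and $g(\bar x)\le\e$. An oracle call at $x\in X$ tells whether $g(x)\le\e$. It returns a subgradient $\nabla f(x)$ if so, and $\nabla g(x)$ otherwise.

Let $G\subset E^*$ be any bounded set containing the returned vectors, and let $M=\sup_{p\in G}\|p\|_*$. In the setting of \eqref{eq:old} one can take $M\le\max\{M_f,M_g\}$. The method knows neither $G$ nor $M$.

For a sequence $p_1,\dots,p_N$, put
\begin{equation}\label{eq:rho}
\rho_t^2=\min_{\alpha\in\R^{t-1}}\Big\{\frac1N\Big\|p_t-\sum_{s<t}\alpha_sp_s\Big\|_*^2+|\alpha|^2\Big\}.
\end{equation}
Taking suprema over all finite sequences in $G$, define
\[
\Gamma(G)=\sup\sum_{t=1}^N\ln(1+\rho_t^2),\qquad
\gamma(G)=\sup\,\ln\det\Big(\Id+\frac1N\sum_{t=1}^Np_tp_t^\top\Big).
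\]
The second quantity is defined for $G\subset\R^n$.

\begin{lemma}\label{lm:gamma}
\begin{enumerate}
\item[(a)] $\Gamma(G)\le M^2$, and $\Gamma(cG)\le\max\{1,c^2\}\Gamma(G)$ for $c>0$.
\item[(b)] For the Euclidean norm, $\Gamma(G)=\gamma(G)$.
\item[(c)] If $G\subset AB_2$ for a matrix $A$, then $\gamma(G)\le\|A\|_F$.
\item[(d)] In any norm, if $G$ lies within distance $w$ of a union of $\ell$ subspaces of dimension $k$, then
\[
\Gamma(G)\le3w^2+k(\ell+3w^2)\ln(1+12M^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the first claim take $\alpha=0$. For the second, use $\ln(1+Bs)\le B\ln(1+s)$ for $B\ge1$.

(b) The number $1+\rho_t^2$ is the squared distance from the $t$-th column of the block matrix with upper block $N^{-1/2}[p_1,\dots,p_N]$ and lower block $\Id$ to the span of the earlier columns. The product of these numbers is the Gram determinant of the columns. It equals $\det(\Id+N^{-1}\sum_tp_tp_t^\top)$.

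(c) Write $[p_1,\dots,p_N]=AV$ with $\|V\|_F\le\sqrt N$. Since $\ln(1+s^2)\le s$ for $s\ge0$, the log-determinant is at most the sum of the singular values of $N^{-1/2}AV$. This sum is at most $\|A\|_F$.

(d) Assign each $p_t$ to a nearest subspace, and let $v_t$ be a nearest point in it. Then $\|v_t\|_*\le2M$. Consider one group, of size $N'$. By John's theorem, its subspace carries a Euclidean norm with $\|v\|_*\le|v|\le\sqrt k\|v\|_*$. For $\alpha$ supported on the earlier members of the group,
\[
\Big\|p_t-\sum\alpha_sp_s\Big\|_*^2\le3\Big|v_t-\sum\alpha_sv_s\Big|^2+3w^2+3w^2N'|\alpha|^2.
\]
Put $B=1+3w^2N'/N$ and $\tilde\rho_t^2=\min_\alpha\{\frac3N|v_t-\sum\alpha_sv_s|^2+|\alpha|^2\}$. Then
\[
\ln(1+\rho_t^2)\le3w^2/N+B\ln(1+\tilde\rho_t^2).
\]
As in (b), the sum of $\ln(1+\tilde\rho_t^2)$ over the group is $\ln\det(\Id+\frac3N\sum v_tv_t^\top)$. By the AM--GM inequality, this is at most $k\ln(1+12M^2)$. The factors $B$ of all groups add up to at most $\ell+3w^2$.
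\end{proof}

\subsection{General Proximal Setup}

Assume that we know $\Theta_0>0$ with $d(x_*)\le\Theta_0^2$. The set $X_0=\{u\in X:d(u)\le\Theta_0^2\}$ is convex and compact. Algorithm~\ref{alg} stops when it holds an accuracy certificate in the sense of \cite{nor}. The weights $h_t$ in its last step exist by the minimax theorem.

\begin{algorithm}[ht]
\caption{Adaptive Mirror Centroid Method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\e>0$; $\Theta_0$ with $d(x_*)\le\Theta_0^2$.
\FOR{$N=1,2,4,\dots$}
\STATE Start a new stage with no cuts, $\beta=N/(1600\Theta_0^2)$ and $I=\emptyset$.
\FOR{$t=1,\dots,N$}
\STATE $x^t=m_{t-1}$.
\STATE If $g(x^t)\le\e$, set $p_t=\nabla f(x^t)$ and add $t$ to $I$. Otherwise set $p_t=\nabla g(x^t)$.
\STATE $a_t=4p_t/\e$.
\ENDFOR
\IF{$\max_{u\in X_0}\min_{t\le N}\la p_t,x^t-u\ra\le\e$}
\STATE Find $h_t\ge0$ with $\sum_th_t=1$ and $\max_{u\in X_0}\sum_th_t\la p_t,x^t-u\ra\le\e$, and stop.
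\ENDIF
\ENDFOR
\ENSURE $\bar x=h_I^{-1}\sum_{t\in I}h_tx^t$, where $h_I=\sum_{t\in I}h_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $r=160\Theta_0/\e$. Algorithm~\ref{alg} stops after at most
\[
1+1200\,\Gamma(rG)=O\big(1+\Gamma(\Theta_0G/\e)\big)
\]
oracle calls, and $\bar x$ is an $\e$-solution of \eqref{eq:problem}.
\end{theorem}
\begin{proof}
Suppose that a stage of length $N$ does not stop. Then some $u\in X_0$ satisfies $\la a_t,x^t-u\ra>4$ for all $t$. We have $D_N(y)\le F_N(u,y)$ and $\Prb\{\xi>4\}\le e^{-8}/2$. Therefore
\begin{equation}\label{eq:Zlow}
\ln Z_N\ge-\beta d(u)+N\ln\Prb\{\xi\le4\}\ge-\frac N{1600}-\frac N{5000}\ge-\frac N{1200}.
\end{equation}
The numbers $\rho$ in Lemma~\ref{lm:step} are exactly the numbers \eqref{eq:rho} of the sequence $rp_1,\dots,rp_N$. All points $x^t$ are central. For later use, we rely only on half of them being central:
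\[
\ln Z_N\le\tfrac12\Gamma(rG)-N/400.
\]
Together with \eqref{eq:Zlow}, this gives
\begin{equation}\label{eq:fail}
N\le300\,\Gamma(rG).
\end{equation}
So the last stage has length $N\le\max\{1,600\Gamma(rG)\}$. The total number of calls is $2N-1$.

Now consider the last stage. For $t\in I$ we have $\la p_t,x^t-x_*\ra\ge f(x^t)-f(x_*)$. For $t\notin I$ we have $\la p_t,x^t-x_*\ra\ge g(x^t)-g(x_*)>\e$. Since $\sum_th_t\la p_t,x^t-x_*\ra\le\e$, it follows that $h_I>0$ and
\[
\sum_{t\in I}h_t\big(f(x^t)-f(x_*)\big)\le\e h_I.
\]
Convexity gives $f(\bar x)-f(x_*)\le\e$ and $g(\bar x)\le\e$.
\end{proof}

By Lemma~\ref{lm:gamma}(a), Theorem~\ref{th:main} implies \eqref{eq:old} up to an absolute constant. Alternating its calls with those of Algorithm~1 of \cite{source} costs at most twice the smaller of the two counts. By Lemma~\ref{lm:gamma}(d), if the subgradients lie in an unknown subspace of dimension $k\ge1$, the count is $O(k\ln(2+M\Theta_0/\e))$. In the next two examples the subgradients may span the whole space.

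\begin{example}\label{ex:risk}
Let $f(x)=\frac1m\sum_{i=1}^m\ell_i(\la c_i,x\ra)$, where the $\ell_i$ are convex and $1$-Lipschitz and $|c_i|\le M$. Let $g$ have the same form. Neyman--Pearson classification with the hinge loss is such a problem. The subgradients lie in $AB_2$, where $A$ has the $2m$ columns $c_i/\sqrt m$ of both functions, so $\|A\|_F\le\sqrt2M$. In the Euclidean setup, Algorithm~\ref{alg} makes $O(1+M\Theta_0/\e)$ calls, which is the square root of \eqref{eq:old}. Smoothing \cite{smoothing} reaches rates of this order by using the explicit form of the functions. Here only the black box is used.
\end{example}

\begin{example}
Let $f$ be linear and $g(x)=\max_{\theta\in[0,1]^q}\{\la c(\theta),x\ra-b(\theta)\}$ with $b$ continuous. The oracle for $g$ returns an active $c(\theta)$. Suppose that $\|\nabla f\|_*$, $\|c(\theta)\|_*$ and the Lipschitz constant of $c$ are at most $M$, and that $K=M\Theta_0/\e\ge2$. Split $[0,1]^q$ into $j^q$ cubes with $j=\lceil K^{2/(q+2)}\rceil$. Apply Lemma~\ref{lm:gamma}(d) with one line per cube and one for $f$. For fixed $q$, and in any proximal setup, the number of calls is $O(K^{2q/(q+2)}\ln K)$.
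\end{example}

The dual solution is recovered as in \cite[Theorem~2]{source}. Let $g=\max_ig_i$. For $t\notin I$, let $p_t$ be a subgradient of an active function $g_{i(t)}$. Define
\[
\varphi(\lambda)=\min_{u\in X}\Big\{f(u)+\sum_i\lambda_ig_i(u)\Big\},\qquad
\bar\lambda_i=h_I^{-1}\sum_{t\notin I,\ i(t)=i}h_t.
\]

\begin{theorem}
If $\max_Xd\le\Theta_0^2$, then $f(\bar x)-\varphi(\bar\lambda)\le\e$.
\end{theorem}
\begin{proof}
Here $X_0=X$. For $u\in X$ and $t\notin I$, we have $\la p_t,x^t-u\ra\ge\e-g_{i(t)}(u)$. Hence
\[
h_I\big(f(\bar x)-f(u)\big)+(1-h_I)\e-h_I\sum_i\bar\lambda_ig_i(u)\le\e.
\]
Subtract $(1-h_I)\e$, divide by $h_I$ and maximize over $u$.
\end{proof}

\subsection{Entropy Setup}

Let $X$ be the unit simplex in $\R^n$, $n\ge2$, with the $\ell_1$-norm, $d(x)=\ln n+\sum_jx_j\ln x_j$ and $\Theta_0^2=\ln n$. The curvature of $d$ varies from point to point. Algorithm~\ref{alg} benefits from this without any change.

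\begin{theorem}\label{th:simplex}
Let $\cL=\ln(n+M/\e)$ and $\gamma_1=\sup_{w\in X}\gamma\big(\e^{-1}\diag(w)^{1/2}G\big)$. In the entropy setup, Algorithm~\ref{alg} stops after at most $1+C\cL^6\gamma_1$ oracle calls.
\end{theorem}

The proof uses two lemmas about the Hellinger distance $H$, given by $H^2(x,x')=\sum_j\big(\sqrt{x_j}-\sqrt{x_j'}\big)^2$. The inequality $(1+s)\ln(1+s)+(1-s)\ln(1-s)\ge s^2$ gives
\[
d(x)+d(x')-2d\Big(\frac{x+x'}2\Big)\ge\frac12\sum_j\frac{(x_j-x_j')^2}{x_j+x_j'}\ge\frac12H^2(x,x').
\]
So \eqref{eq:mid} also holds with $\Delta^2=\beta H^2(x,x')+|e(x,y)-e(x',y')|^2$. We use this $\Delta$ throughout the subsection.

\begin{lemma}\label{lm:local}
There is an absolute constant $c_0>0$ with the following property. Suppose that $x^{t+1}=m_t$ and that, for some $\alpha$, the vector $b=a_{t+1}-\sum_{s\le t}\alpha_sa_s$ satisfies
\begin{equation}\label{eq:good}
\beta^{-1}\sum_jm_{t,j}b_j^2+\beta^{-2}\|b\|_\infty^2+|\alpha|^2\le c_0^2.
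\end{equation}
Then $Z_{t+1}\le(1-\frac1{400})Z_t$.
\end{lemma}
\begin{proof}
Define $R,W,S,L$ as in Lemma~\ref{lm:step}, using this $\alpha$. We have
\[
|\la b,x-x'\ra|\le2H(x,x')\Big(\sum_jx_j'b_j^2\Big)^{1/2}+\|b\|_\infty H^2(x,x').
\]
For $x'=u_t(y')$ this implies
\begin{equation}\label{eq:kappa}
|R(x,y)-R(x',y')|\le\kappa(y')(1+\Delta^2),\qquad
\kappa(y')=2\Big(\beta^{-1}\sum_jx'_jb_j^2\Big)^{1/2}+|\alpha|+\frac{\|b\|_\infty}\beta.
\end{equation}
By \eqref{eq:good} and Jensen's inequality, $\Ex\kappa(Y_t)\le4c_0$.

Let $\chi_h(s)=\max_{|z|\le h}e^{-(s+z)^2/2}$. Then $\chi_h\ge\chi_0$ and $\int(\chi_h-\chi_0)=2h$. Take $y'=y$ and $x=u_{t+1}(y,v)$. By \eqref{eq:mid}, $F_t(x,y)\ge D_t(y)+\Delta^2/4$. By \eqref{eq:R} and \eqref{eq:kappa}, the last residual in $F_{t+1}$ differs from $v-W(y)$ by at most $\kappa(y)(1+\Delta^2)$. Considering the term $i=\lfloor\Delta^2\rfloor$ below, we obtain
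\[
e^{-D_{t+1}(y,v)}\le e^{-D_t(y)}\Big[\chi_0+\sum_{i\ge0}e^{-i/4}\big(\chi_{(i+2)\kappa(y)}-\chi_0\big)\Big]\big(v-W(y)\big).
\]
Integration gives
\begin{equation}\label{eq:localgrowth}
Z_{t+1}/Z_t\le\Prb\{W(Y_t)\ge\xi\}+Cc_0.
\end{equation}

The event $B=\{\kappa(Y_t)\le8c_0\}$ has probability at least $1/2$. Let $\lambda=\pm1/(32c_0)$. Apply the Pr\'ekopa--Leindler inequality to $e^{-D_t+\lambda S}$ and $e^{-D_t-\lambda S}\mathbf 1_B$. By \eqref{eq:mid} and \eqref{eq:kappa},
\[
\Ex e^{\lambda S}\;\Ex[e^{-\lambda S}\mathbf 1_B]\le e^{1/4}.
\]
With $s_B=\Ex[S\mid B]$, the second factor is at least $e^{-\lambda s_B}/2$. Using both signs of $\lambda$, we get $\Ex\cosh\lambda(S-s_B)\le2e^{1/4}<3$. Hence $\Ex S^2\le\Ex(S-s_B)^2\le(64c_0)^2$.

If $c_0\le1/64$, Lemma~\ref{lm:anti} with $\delta=1$ bounds the probability in \eqref{eq:localgrowth} by $1-1/200$. It remains to choose $c_0$ so that also $Cc_0\le1/400$.
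\end{proof}

\begin{lemma}\label{lm:move}
If $\|a_i\|_\infty\le A$ for all $i$, then for $s<t$,
\[
\tfrac\beta4H^2(m_t,m_s)\le\ln Z_s-\ln Z_t+(t-s)\ln(1+A).
\]
\end{lemma}
\begin{proof}
The minimizers $u_t(y)$ have positive coordinates, and so do the centroids. Put $\phi_j=1-\sqrt{m_{s,j}/m_{t,j}}$ and $\psi_j=1-\sqrt{m_{t,j}/m_{s,j}}$. By the AM--GM inequality, $\la\phi,x\ra+\la\psi,x'\ra\le H^2(x,x')$, with equality at $(m_t,m_s)$.

Fix $z\in\R_+^{t-s}$. For $y\in\R^s_+$, define
\[
h_+(y)=\exp\big(-F_s(u_t(y,z),y)+\tfrac\beta4\la\phi,u_t(y,z)\ra\big),\qquad
h_-(y)=\exp\big(-D_s(y)+\tfrac\beta4\la\psi,u_s(y)\ra\big).
\]
By \eqref{eq:mid} and the Pr\'ekopa--Leindler inequality, $\int h_+\int h_-\le(\int e^{-D_s})^2$. Since $\la a_i,x^i-x\ra\le2A$ on $X$,
\[
D_t(y,z)\ge F_s(u_t(y,z),y)+\tfrac12\sum_i(z_i-2A)_+^2.
\]
Also $(2\pi)^{-1/2}\int_0^\infty e^{-(v-2A)_+^2/2}dv\le1+A$. Multiply the Pr\'ekopa--Leindler bound by $\exp(-\frac12\sum_i(z_i-2A)_+^2)$ and integrate over $z$. This gives
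\[
Z_t\,\Ex e^{\frac\beta4\la\phi,u_t(Y_t)\ra}\cdot Z_s\,\Ex e^{\frac\beta4\la\psi,u_s(Y_s)\ra}\le Z_s^2(1+A)^{t-s}.
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:simplex}]
It suffices to show that a stage that does not stop has length $N\le C\cL^6\gamma_1$. For such a stage \eqref{eq:Zlow} holds, and \eqref{eq:fail} gives $\log_2N\le C\cL$.

We first find one weight vector that dominates all centroids, using the dyadic argument of Rademacher and Menshov. By Lemma~\ref{lm:move} with $A=4M/\e$ and by \eqref{eq:Zlow}, the sum of $H^2(m_t,m_s)$ over the intervals $[s,t]$ of any partition of $[0,N]$ is at most $C\cL^2$. Put $w_j=\max_{t<N}m_{t,j}$. Each interval $[0,t]$ with $t<N$ is a union of dyadic intervals of distinct lengths. Hence
\[
\sqrt{w_j}\le\sqrt{m_{0,j}}+\sum_{0\le i<\log_2N}\Big(\sum_{[s,t]\text{ dyadic},\ t-s=2^i}\big(\sqrt{m_{t,j}}-\sqrt{m_{s,j}}\big)^2\Big)^{1/2}.
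\]
By Minkowski's inequality, $\|w\|_1\le(1+C\cL\log_2N)^2\le C\cL^4$.

Call the step from $t$ to $t+1$ \emph{bad} if \eqref{eq:good} fails for every $\alpha$, and let $N_b$ be the number of bad steps. Write $\|b\|_\infty^2=\max_{q\in X}\sum_jq_jb_j^2$. By the minimax theorem, each bad step has a vector $q^t\in X$ such that
\[
\min_\alpha\Big\{\beta^{-1}\sum_j\big(m_{t,j}+q^t_j/\beta\big)b_j^2+|\alpha|^2\Big\}\ge c_0^2.
\]
Let $\bar w=w+\beta^{-1}\sum_{t\text{ bad}}q^t$. Since $N/\beta=1600\ln n$, we have $\|\bar w\|_1\le C\cL^4$. At each bad step, the Euclidean quantity \eqref{eq:rho} of the sequence $r\diag(\bar w)^{1/2}p_s$ is at least $c_0^2$. By Lemma~\ref{lm:gamma}(a,b),
\[
N_b\ln(1+c_0^2)\le\gamma\big(r\diag(\bar w)^{1/2}G\big)\le160^2\ln n\,\|\bar w\|_1\gamma_1\le C\cL^5\gamma_1.
\]
By Lemma~\ref{lm:step} with $\alpha=0$, a bad step increases $\ln Z_t$ by at most $C\cL$. Lemma~\ref{lm:local} applies to the other steps. Thus
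\[
-N/1200\le\ln Z_N\le-(N-N_b)/400+C\cL N_b,
\]
and $N\le C\cL N_b\le C\cL^6\gamma_1$.
\end{proof}

In Example~\ref{ex:risk} on the simplex, assuming only $\|c_i\|_\infty\le M$, Lemma~\ref{lm:gamma}(c) gives $\gamma_1\le\sqrt2M/\e$. For $G=MB_2$ it gives $\gamma_1\le M/\e$. The latter is a mismatched geometry of the kind studied in \cite{mismatch}. We do not claim that rate as new, only that it is reached without knowing the norm.

\subsection{Lower Bounds}

Let $X,G\subset\R^n$ be convex and compact, with $G=-G$. Consider all feasible problems \eqref{eq:problem} in which $f,g$ are convex on $\R^n$ with all subgradients in $G$. Let $\cN$ be the least number of queries with which some randomized method finds an $\e$-solution with probability at least $1/2$, for every such problem and every selection of subgradients. The method may depend on $G$ and may query anywhere in $\R^n$. Each query returns values and subgradients of both functions.

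The following lemma is a variant of the classical lower bound on a cube \cite{ny,bgp}. We include a proof because queries outside the cube must be allowed.

\begin{lemma}\label{lm:cube}
Let $p_1,\dots,p_k\in G$ and $Px=(\la p_i,x\ra)_{i\le k}$. If $P(X)\supset[-64^J\e,64^J\e]^k$ for an integer $J\ge1$, then $kJ\le4(\cN+1)$.
\end{lemma}
\begin{proof}
Draw $s^0,\dots,s^{J-1}\in\{\pm1\}^k$ uniformly and independently. Put $\theta_j=8^{-j}$ and $h_j=8^{-j}64^J\e/2$. Starting from $c^0=0$ and $v_0=0$, let
\[
c^{j+1}=c^j-h_js^j,\qquad v_{j+1}=v_j-\theta_jh_j/2.
\]
Define $\phi=\max_{j<J}\phi_j$, where
\[
\phi_j(y)=v_j+\theta_j\max\Big\{\|y-c^j\|_\infty-2h_j,\ \max_is_i^j(y_i-c_i^j)\Big\}.
\]
Take $f=\phi\circ P$ and $g\equiv-1$. Their subgradients lie in $G$. Order the affine pieces by level $j$. Within a level, put the pieces of the norm first and then the sign pieces by index. The oracle returns the gradient of the first active piece.

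Since $\|c^J-c^{j+1}\|_\infty\le h_j/7$, we have $\phi_j(c^J)\le v_j-\frac67\theta_jh_j\le v_J$. Also $c^J\in P(X)$. Hence
\begin{equation}\label{eq:opt}
\min_Xf\le v_J=v_{J-1}-16\e.
\end{equation}
For $l>j$ we have $\|c^l-c^j\|_\infty\le2h_j$, and so
\begin{equation}\label{eq:hide}
\phi_l(y)\le v_{j+1}+\tfrac{\theta_j}8\big(\|y-c^j\|_\infty+2h_j\big)\le v_j+\theta_j\max\{0,\|y-c^j\|_\infty-2h_j\}.
\end{equation}

We reveal the signs gradually. Given a query with image $y$, take the first level $j$ that has hidden signs. Reveal them in decreasing order of $|y_i-c^j_i|$, with smaller indices first in ties. Stop at the first \emph{hit}, meaning $s_i^j(y_i-c_i^j)\ge0$. If the level is exhausted without a hit, continue with the next level.

After a hit, no hidden sign piece of level $j$ can be the first active piece, by the order of revealing. No piece of a later level can be either, by \eqref{eq:hide}. If there is no hit, all signs have been revealed. In both cases the answer is determined by the revealed signs, so the hidden signs remain independent and uniform. Each new sign is a hit with probability at least $1/2$. A query therefore reveals at most two signs on average.

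Treat the output as query number $\cN+1$. A hit on this query gives $\phi(y)\ge v_{J-1}$, which by \eqref{eq:opt} means failure. So success requires all $kJ$ signs to be revealed. Markov's inequality gives $1/2\le2(\cN+1)/(kJ)$.
\end{proof}

We also use restricted invertibility in the form of Spielman and Srivastava \cite{ss}. It states that a non-zero matrix $A$ with $N$ columns has a submatrix $A'$ of at least $\lfloor\|A\|_F^2/(4\|A\|_{\rm op}^2)\rfloor$ columns such that $|A'\alpha|^2\ge\|A\|_F^2|\alpha|^2/(4N)$ for all $\alpha$.

\begin{theorem}\label{th:lower}
Let $TB_2\subset X$ for a matrix $T$, and put $Q=\e^{-1}T^\top G$. For every integer $\ell\ge1$,
\[
\gamma(Q)-\gamma(64^{-\ell}Q)\le C(1+\ln\ell)(\cN+1).
\]
\end{theorem}
\begin{proof}
Fix $q_1,\dots,q_N\in Q$. Let $\lambda_i$ be the eigenvalues of $\Sigma=N^{-1}\sum_tq_tq_t^\top$. Put $\tau_j=4096^j$ and $n_j=\sum_i\min\{\lambda_i/\tau_j,1\}$.

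Suppose that $j\ge1$ and $n_j\ge1$. We claim that there are $k\ge n_j/8$ vectors among the $q_t$ such that
\begin{equation}\label{eq:inv}
\Big|\sum_{i=1}^k\alpha_iq_{t_i}\Big|^2\ge k\tau_j|\alpha|^2\qquad\text{for all }\alpha.
\end{equation}
If $n_j<4$, take $k=1$ and the longest $q_t$; this works because $\operatorname{tr}\Sigma\ge\tau_j$. Otherwise, let $U$ be a symmetric contraction commuting with $\Sigma$ such that $U\Sigma U$ has eigenvalues $\min\{\lambda_i,\tau_j\}$. The matrix $A=[Uq_1,\dots,Uq_N]$ has $\|A\|_F^2=N\tau_jn_j$ and $\|A\|_{\rm op}^2\le N\tau_j$. Restricted invertibility gives \eqref{eq:inv} with $k=\lfloor n_j/4\rfloor$ for the vectors $Uq_t$, and hence for the $q_t$.

By \eqref{eq:inv}, the image of $B_2$ under $z\mapsto(\la q_{t_i},z\ra)_i$ contains the ball of radius $\sqrt{k\tau_j}$, and so the cube $[-64^j,64^j]^k$. Since $TB_2\subset X$, Lemma~\ref{lm:cube} applies with $J=j$. It gives $n_j\le32(\cN+1)/j$.

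If $n_j<1$, then $n_j=\operatorname{tr}\Sigma/\tau_j$, so all such terms add up to at most $2$. Finally, $\ln\frac{1+4096s}{1+s}\le4096\min\{s,1\}$ for $s\ge0$. Telescoping over $j$ gives
\[
\ln\det(\Id+\Sigma)-\ln\det(\Id+\Sigma/\tau_\ell)\le4096\sum_{j=1}^\ell n_j\le C(1+\ln\ell)(\cN+1).
\]
The subtracted term is at most $\gamma(64^{-\ell}Q)$. Take the supremum over the sequence.
\end{proof}

\begin{corollary}\label{cor:opt}
For every symmetric convex compact $G$, the number of calls of Algorithm~\ref{alg} is at most
\begin{enumerate}
\item[(i)] $C(\cN+1)\ln\ln(16+MR/\e)$, if $X=RB_2$, $d=|\cdot|^2/2$ and $\Theta_0^2=R^2/2$;
\item[(ii)] $C(\cN+1)\ln^7(2n+M/\e)$, if $X$ is the unit $\ell_1$-ball and the method is run in the entropy setup on the simplex in $\R^{2n}$, with $x=x_+-x_-$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Take $T=R\,\Id$ and $\ell=\lceil\log_{64}(2+MR/\e)\rceil$. Then $\gamma(64^{-\ell}Q)\le1$ by Lemma~\ref{lm:gamma}(a,b). Combine Theorems~\ref{th:main} and~\ref{th:lower}.

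(ii) In $\R^{2n}$ the subgradients become $(p,-p)$. Their Gram matrices with weights $(w_+,w_-)$ equal those of the vectors $p$ with weights $w=w_++w_-$. The $\ell_1$-ball contains $\diag(w)^{1/2}B_2$. Theorem~\ref{th:lower} with $T=\diag(w)^{1/2}$ therefore gives $\gamma_1\le C(\cN+1)\ln\ln(16+M/\e)$. Apply Theorem~\ref{th:simplex}.
\end{proof}

If $\gamma(Q/B)\le\gamma(Q)/2$ for some $B>1$, one can take $\ell=\lceil\log_{64}B\rceil$ in (i). The factor $\ln\ln(16+MR/\e)$ is then replaced by a constant depending only on $B$.

\section{Randomization for Constrained Problems}\label{s:rand}

The mirror centroid need not be computed exactly. Following the treatment of the center of gravity in \cite{bv}, we replace it by a sample average. The subgradients are still exact.

Let $\nu\ge1$ be an integer bound on the dimension of the affine hull of the range of $u_t$. One can always take $\nu=\dim E$. If $X=E$ and $d=|\cdot|^2/2$, the map $u_t$ is affine and $\nu=t+1$ suffices. Put $q=8\cdot10^4\nu$ and
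\begin{equation}\label{eq:sample}
x^{t+1}=\frac1q\sum_{i=1}^qu_t(y^i).
\end{equation}
We require only that, given the past, the law of $(y^1,\dots,y^q)$ is within total variation distance $1/8$ of that of $q$ independent copies of $Y_t$.

\begin{theorem}
Let $\sigma\in(0,1)$. With the step \eqref{eq:sample}, every output of Algorithm~\ref{alg} is an $\e$-solution. With probability at least $1-\sigma$, the method stops after at most $1+\max\{1200\,\Gamma(rG),\,32\ln(1/\sigma)\}$ oracle calls.
\end{theorem}
\begin{proof}
The proof of correctness in Theorem~\ref{th:main} does not depend on how the points $x^t\in X$ were chosen.

Let $\Sigma$ be the covariance of $u_t(Y_t)$ in some basis, and let $z=x^{t+1}-m_t$. For exact independent samples, $z$ lies in the range of $\Sigma$, and the pseudoinverse satisfies $\Ex\la\Sigma^+z,z\ra\le\nu/q$. So $\la\Sigma^+z,z\ra\le10^{-4}$ with probability at least $7/8$. In that case $x^{t+1}$ is central by the Cauchy--Schwarz inequality.

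For the actual samples, each point is thus central with conditional probability at least $3/4$. By the Azuma--Hoeffding inequality, a stage of length $N$ has fewer than $N/2$ central points with probability at most $e^{-N/8}$. Outside this event, \eqref{eq:fail} holds if the stage does not stop. Apply this to the first stage with $N>\max\{300\Gamma(rG),8\ln(1/\sigma)\}$.
\end{proof}

The vector $Y_t$ is log-concave of dimension $t$, so random walk samplers such as those of \cite{lv} apply. Evaluating its density up to normalization means minimizing $\beta d$ plus a convex quadratic over $X$. This needs no calls to $f$ or $g$.

\section{Discussion}

We close with one extension and the limits of the results.

The restart scheme of \cite[Section~3.2]{source} for strongly convex $f$ and $g$ uses its inner method only through the guarantee of an $\e$-solution. Algorithm~\ref{alg} can be substituted there, and Theorem~\ref{th:main} then bounds the cost of each restart.

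Our bounds count oracle calls. A mirror centroid costs much more than a Mirror Descent step, and we have not analyzed its arithmetic cost. The absolute constants are large and have not been optimized. When $G$ is a full Euclidean ball of high dimension there is no gain over \eqref{eq:old}, and none is possible. Exact subgradients are also essential, since with noise the order $\e^{-2}$ is needed already in dimension one \cite{ny}.

Theorem~\ref{th:main} holds in every proximal setup, but we have proved near-optimality for every $G$ only on the Euclidean ball and the $\ell_1$-ball. We leave open whether the factors in Corollary~\ref{cor:opt} can be removed, and whether a similar statement holds on the spectrahedron.

\end{document}
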